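\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\tr}{tr}

\title{An Exponential Sample Barrier for Principal Components\\ under Adversarial Perturbations}
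\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary may change each entry of $m$ Gaussian samples by at most $\delta$. Awasthi, Chen and Vijayaraghavan showed that the top-$r$ principal subspace can still be estimated with squared error $O(\sqrt r\kappa\delta)$, where $\kappa$ is the $\infty\to2$ norm of its projector. Their lower bound decays as $1/\log m$, which leaves open how much can be gained from more data.

We determine the minimax error up to a constant factor, jointly in the rank, $\kappa$, $\delta$, the eigengap and the sample size, once $m$ exceeds a fixed polynomial. The error has a long \emph{plateau}. The known upper bound can be improved by a factor $\sqrt{\log(\sqrt r/(\kappa\delta))}$, and no further improvement is possible until $m$ is exponential in $r$. Up to a factor $\sqrt{\log n}$ in dimension $n$, the same barrier holds around every principal subspace.

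Jointly Gaussian couplings, on which the earlier lower bounds rest, provably miss the plateau by a factor polynomial in $r$. Our main tool is an inequality of Hanson--Wright type for arbitrary couplings. It determines all moments of the $\ell_\infty$ transportation cost between any two well-conditioned centered Gaussians, up to a factor $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Rounding, low precision storage and data poisoning all produce data sets in which every point is slightly wrong. Such errors need not average out, so it is natural to ask whether more data helps at all. For an unknown mean it does not, since the adversary can translate the whole sample. Covariances are different. Two Gaussians with different covariances drift arbitrarily far apart in their tails, and a bounded perturbation cannot hide this from a large enough sample. We find out how large that sample must be for principal component analysis.

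\paragraph{Adversarial Perturbation model.}
We use the model of \citet{ACV}, with $\ell_\infty$ perturbations and mean zero. Points $A_1,\dots,A_m\in\R^n$ are drawn independently from $\calN(0,\Sigma)$. A possibly randomized adversary sees them and releases $\wt A_1,\dots,\wt A_m$ with $\norm{\wt A_j-A_j}_\infty\le\delta$ for all $j$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, let $r<n$, and let $\Pi$ be the projector onto the top $r$ eigenvectors. We study the class and the minimax error
\[
\calC=\{\Sigma\succeq0:\ \lambda_1\le\lambda,\ \lambda_r-\lambda_{r+1}\ge\theta,\ \norm{\Pi}_{\infty\to2}\le\kappa\},
\qquad
\risk_m=\inf_{\wh\Pi}\ \sup_{\Sigma\in\calC,\ \text{adversary}}\E\norm{\wh\Pi-\Pi}_F^2 .
\]
The robustness parameter $\norm{\Pi}_{\infty\to2}$ lies in $[\sqrt r,\sqrt n]$ and measures the sparsity of the subspace. With polynomially many samples, the estimators of \citet{ACV} have error
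\[
O(r\eps),\qquad\text{where }\ \eps:=\frac{\sqrt\lambda\,\kappa\delta}{\theta\sqrt r}\le1 .
\]
For constant $\lambda$ and $\theta$, the same paper gives lower bounds of order $r\eps/\log(nm)$ in the minimax sense and $r\eps/(\log(rm)\log n)$ for individual instances.

\paragraph{Warm up: Jointly Gaussian Couplings.}
Call $\Sigma$ and $\Sigma'$ \emph{$(\delta,\eta)$-close} if there is a coupling of $X\sim\calN(0,\Sigma)$ and $X'\sim\calN(0,\Sigma')$ with $\Pr[\norm{X-X'}_\infty>\delta]\le\eta$. When $\eta\ll1/m$, the adversary can pass off $m$ samples from one as $m$ samples from the other. The couplings of \citet{ACV} are jointly Gaussian. Their displacement therefore has Gaussian tails, and a loss in $m$ cannot be avoided by a better analysis.

\begin{proposition}[Limit of Jointly Gaussian Couplings]\label{prop:gauss}
Let $m\ge2$. If $\Sigma,\Sigma'\in\calC$ are $(\delta,1/m)$-close through a jointly Gaussian coupling, then their projectors satisfy $\norm{\Pi-\Pi'}_F^2\le Cr\eps/\sqrt{\log m}$.
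\end{proposition}

The short proof is in Section~\ref{sec:prelim}. Here and below, $c$ and $C$ are positive universal constants that may change from line to line. Since optimal couplings of Gaussians for the quadratic Euclidean cost are jointly Gaussian, one might expect $r\eps/\sqrt{\log m}$ to be the true rate. For large $r$ this is wrong by a factor that can be polynomial in $r$.

\subsection{Our Results}

The answer is expressed through
\begin{equation}\label{eq:rate}
\rho:=\frac{\sqrt\lambda\,\kappa\delta}{\theta\sqrt{r+\log m}},
\qquad
\psi(\rho):=\frac{\rho}{\sqrt{\min\{r,\ \log(e+1/\rho)\}}}.
\end{equation}
The sample size enters only through the \emph{sum} $r+\log m$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $\theta\le\lambda/2$, $\kappa^2\ge Cr\log(2r)$, $\rho\le1$ and $m\ge n\ge C\kappa^2/\psi(\rho)$. Then there are $(\delta,m^{-2})$-close matrices $\Sigma,\Sigma'\in\calC$ with $\norm{\Pi-\Pi'}_F^2\ge c\,r\psi(\rho)$. Consequently $\risk_m\ge c\,r\psi(\rho)$.
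\end{theorem}

\begin{theorem}[Statistical Upper Bound]\label{thm:upper}
If $m\ge(n+\sqrt\lambda/\delta)^{C}$, then $\risk_m\le C\,r\psi(\rho)$.
\end{theorem}

These are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Where both apply, $\risk_m=\Theta(r\psi(\rho))$. In particular,
\[
\risk_m=\Theta\Big(\frac{r\eps}{\sqrt{\log(e+1/\eps)}}\Big)
\qquad\text{for all }\ (n+\sqrt\lambda/\delta)^C\le m\le e^{r}.
\]
So in this range the guarantee of \citet{ACV} can be improved by the factor $\sqrt{\log(e+1/\eps)}$ and by no more. The perturbation size at which their guarantee becomes trivial, $\delta\asymp\theta\sqrt r/(\sqrt\lambda\kappa)$, is optimal up to a constant. Their dependence $1/\theta$ on a small eigengap is also necessary, whereas their minimax lower bound scales as $1/\sqrt\theta$.

For a concrete case, take constant $\lambda$ and $\theta$, with $r=n^{0.1}$, $\kappa=n^{0.2}$ and $\delta=n^{-0.3}$. The minimax error is $\Theta(n^{-0.05}/\sqrt{\log n})$ all the way from $m=n^C$ to $m=\exp(n^{0.1})$. At the upper end the earlier lower bounds give $O(n^{-0.15})$, and no jointly Gaussian coupling gives more than $O(n^{-0.1})$.

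The barrier is not tied to one hard subspace.

\begin{theorem}[Lower Bound for Every Instance]\label{thm:instance}
Let $\Sigma\succ0$ be any covariance matrix with $\lambda_r>\lambda_{r+1}$, and let $\kappa=\norm\Pi_{\infty\to2}$. Let $m\ge n$ and $\gamma\in(0,1]$, and put
\[
\phi:=\gamma\cdot\frac{\sqrt{\lambda_n}}{\lambda_1-\lambda_n}\cdot\frac{\kappa\delta}{\sqrt{(r+\log m)\log n}} .
\]
Suppose that $\phi\le(\lambda_n/\lambda_1)^2$ and $r\le\gamma^2\kappa^2/\phi\le cn$. Then some $\Sigma'$ is $(\delta,m^{-2})$-close to $\Sigma$, has an eigengap at least as large, and satisfies
\[
\norm{\Sigma'-\Sigma}\le\lambda_n/2,\qquad\norm{\Pi'}_{\infty\to2}\le(1+\gamma)\kappa,\qquad\norm{\Pi-\Pi'}_F^2\ge c\,r\phi .
\]
\end{theorem}

For constant $\gamma$ this is within $O(\sqrt{\log n})$ of Theorem~\ref{thm:upper} whenever $\lambda_1=O(\lambda_n)$ and $\lambda_1-\lambda_n=O(\lambda_r-\lambda_{r+1})$. This covers $\Sigma=I+\theta\Pi$ for every $\Pi$ and every $\theta\le1$.

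Both lower bounds come from a general result on pairs of Gaussians. Define
\[
W_p(\Sigma,\Sigma'):=\inf\big(\E\norm{X-X'}_\infty^p\big)^{1/p},
\]
where the infimum is over all couplings of $\calN(0,\Sigma)$ and $\calN(0,\Sigma')$. For a symmetric $n\times n$ matrix $\Delta$ with $n\ge2$ and principal submatrices $\Delta_{SS}$, let
\[
\alpha_*(\Delta):=\max_S\frac{\norm{\Delta_{SS}}_F}{\sqrt{|S|}},\qquad
\beta(\Delta):=\max_S\frac{\norm{\Delta_{SS}}}{\sqrt{|S|}},\qquad
\alpha(\Delta)^2:=\sum_{j=1}^{\lceil\log_2n\rceil}\max_{|S|\le2^j}\frac{\norm{\Delta_{SS}}_F^2}{|S|}.
\]
Note that $\alpha_*\le\alpha\le\sqrt{\lceil\log_2n\rceil}\,\alpha_*$.

\begin{theorem}[Coupling Inequality]\label{thm:coupling}
Let $0\prec\lambda_-I\preceq\Sigma,\Sigma'\preceq\lambda_+I$ and $\Delta=\Sigma'-\Sigma$. For all $p\ge2$,
\[
c\,\frac{\alpha_*(\Delta)+\sqrt p\,\beta(\Delta)}{\sqrt{\lambda_+}}\ \le\ W_p(\Sigma,\Sigma')\ \le\ \frac{9\,\alpha(\Delta)+6\sqrt p\,\beta(\Delta)}{\sqrt{\lambda_-}} .
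\]
In contrast, every jointly Gaussian coupling has cost at least $c\sqrt p\,\alpha_*(\Delta)/\sqrt{\lambda_+}$.
\end{theorem}

\paragraph{Discussion of the characterization.}
As in the Hanson--Wright inequality, the Frobenius norm governs typical behavior and the operator norm governs the far tail. To fool $m$ samples we need $p\asymp\log m$. In our constructions $\Delta$ has rank $2r$, and its Frobenius term exceeds its operator term by a factor of about $\sqrt r$. The tail is then irrelevant until $p\asymp r$, and this is the plateau.

The reason that other couplings do better is as follows. To create a correlation between coordinates $i$ and $l$, the adversary may move $x_i$ according to $x_l$, or move $x_l$ according to $x_i$. A linear map divides this work once and for all, so on a rare sample some coordinate is overloaded. A general coupling can divide the work differently for each sample. We carry this out in the dual of the transportation problem, so our coupling is not explicit.

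The conditions on $\kappa$ and $n$ in Theorem~\ref{thm:lower} play the role of the conditions $\kappa\ge2r$ and $\delta\ge\sqrt{r\lambda_1}\,\kappa/n$ of \citet{ACV}. The condition $\theta\le\lambda/2$ leaves room for noise in every direction, which the coupling uses. The estimator of Theorem~\ref{thm:upper} serves to show that the lower bound is exact. It does not run in polynomial time, and we have not optimized its polynomial sample requirement.

\paragraph{Comparison to Prior Work and Related Work.}
The closest work is \citet{ACV}, which builds on \citet{ACCV}. We take from it the model, the parameter $\kappa$, and the idea of tilting the principal subspace towards sparse orthogonal directions. To our knowledge its bounds were the best available for general rank. \citet{dOrsi} study entrywise perturbations of a single sparse spike. They give evidence, through low-degree polynomials, that robustness has a computational price. The barrier here holds for all estimators and appears only when the rank is large. Appendix~\ref{sec:related} discusses other contamination models and the origins of our techniques.

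\section{Preliminaries}\label{sec:prelim}

\paragraph{Norms and submatrices.}
For a matrix $M$, we write $\norm M$ for the spectral norm, $M_i$ for row $i$, $M_S$ for the rows in $S$, and $M_{ST}$ for the submatrix with rows $S$ and columns $T$. The letter $g$ denotes a standard Gaussian vector or scalar, and $\tail(u)=\Pr[g>u]$. We write $p'=p/(p-1)$. By duality, $\norm\Pi_{\infty\to2}=\norm\Pi_{2\to1}$ for a projector $\Pi$.

\paragraph{Standard tools.}
We use four known results.

\begin{fact}[Curvature; \citealp{VuLei,ACV}]\label{fact:curv}
If $\Sigma\in\calC$ and $\Pi'$ is a projector of rank $r$, then $\iprod{\Sigma,\Pi-\Pi'}\ge\frac\theta2\norm{\Pi-\Pi'}_F^2$. Adding two such bounds gives $\theta\norm{\Pi'-\Pi}_F^2\le\iprod{\Sigma'-\Sigma,\Pi'-\Pi}$ for $\Sigma,\Sigma'\in\calC$.
\end{fact}

\begin{fact}[Little Grothendieck theorem; see \citealp{Pisier}]\label{fact:groth}
If $\Pi$ is a projector with $\norm\Pi_{\infty\to2}\le\kappa$, then there is a diagonal matrix $D\succeq\Pi$ with $\tr D\le\frac\pi2\kappa^2$.
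\end{fact}

\begin{fact}[\citealp{Strassen}]\label{fact:strassen}
If $\Sigma,\Sigma'$ are not $(\delta,\eta)$-close, then some closed set $F$ satisfies $\Pr[X\in F]>\Pr[X'\in F^\delta]+\eta$. Here $F^\delta$ is the closed $\delta$-neighborhood of $F$ in $\ell_\infty$.
\end{fact}

\begin{fact}[Concentration on $SO(d)$; see \citealp{Vershynin}, Section 5.2]\label{fact:haar}
Let $U$ be a uniformly random orthonormal $r$-frame in a space of dimension $d>r$. If $f$ is $1$-Lipschitz in the Frobenius norm, then $\Pr[|f(U)-\E f(U)|>u]\le2e^{-cdu^2}$.
\end{fact}

\paragraph{Second moments of a coupling.}
Consider any coupling $(X,X')$ of centered vectors with covariances $\Sigma,\Sigma'\preceq\lambda I$. Put $B=X'-X$ and $\sigma^2=\max_i\E B_i^2$. By Cauchy--Schwarz, $\E[B_i\iprod{X,w}]\le\sqrt\lambda\,\sigma$ for unit vectors $w$, and likewise for $X'$. With $M=\E[BX'^\top]$ and $M'=\E[BX^\top]$ we get
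\begin{equation}\label{eq:rows}
\Sigma'-\Sigma=M+M'^\top,\qquad\norm{M_i}_2,\ \norm{M'_i}_2\le\sqrt\lambda\,\sigma\quad\text{for all }i .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Each $B_i$ is a centered Gaussian with $\Pr[|B_i|>\delta]\le1/m$, so $\sigma\le C\delta/\sqrt{\log m}$. Also $\sum_i\norm{\Pi_i}_2=\sqrt{\pi/2}\;\E\norm{\Pi g}_1\le C\kappa\sqrt r$, and likewise for $\Pi'$. Fact~\ref{fact:curv} and \eqref{eq:rows} give
$\theta\norm{\Pi'-\Pi}_F^2\le2\sqrt\lambda\,\sigma\sum_i\norm{\Pi'_i-\Pi_i}_2\le C\sqrt{\lambda r}\,\kappa\delta/\sqrt{\log m}$.
\end{proof}

\section{The Coupling Inequality}\label{sec:coupling}

The upper bound in Theorem~\ref{thm:coupling} has two steps. As the covariance moves in direction $\Delta$, the mean of a test function $f$ changes at rate $\frac12\E\iprod{\Delta,\nabla^2f}$. The first and main step bounds this rate by the $\ell_1$ norm of the gradient.

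\begin{lemma}\label{lem:key}
Let $f:\R^n\to\R$ be smooth, with bounded first and second derivatives. For every symmetric $\Delta$ and $p\ge2$,
\[
\big|\E\iprod{\Delta,\nabla^2f(g)}\big|\le\big(17\,\alpha(\Delta)+12\sqrt p\,\beta(\Delta)\big)\,\big(\E\norm{\nabla f(g)}_1^{p'}\big)^{1/p'} .
\]
\end{lemma}

The second step turns such a bound into a coupling. It is the Hopf--Lax argument of \citet{Kuwada}, and we include a proof in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:hopf}
Let $\Sigma,\Sigma'\succ0$, and let $\mu_s=\calN(0,(1-s)\Sigma+s\Sigma')$. Suppose that for all $s\in[0,1]$ and all bounded smooth $f$ with bounded first and second derivatives,
$\big|\frac{d}{ds}\int f\,d\mu_s\big|\le R\,(\int\norm{\nabla f}_1^{p'}d\mu_s)^{1/p'}$. Then $W_p(\Sigma,\Sigma')\le R$.
\end{lemma}

To prove Lemma~\ref{lem:key} we reveal $g$ gradually along a Brownian path. At each time we rank the coordinates by the conditional mean of the gradient. Because the Hessian is symmetric, we may then charge each entry $\Delta_{il}$ to the lighter of its two coordinates.

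\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $(Z_t)_{t\in[0,1]}$ be a standard Brownian motion in $\R^n$, and fix $\zeta>0$. Define
\[
h(t,z)=\zeta+\E\norm{\nabla f(z+\sqrt{1-t}\,g)}_1,\qquad v(t,z)=\E\nabla f(z+\sqrt{1-t}\,g),\qquad b=v/h .
\]
Then $\norm b_1\le1$. Below, gradients are taken in $z$ and all functions are evaluated at $(t,Z_t)$. Both $h$ and $v$ are bounded martingales with bounded gradients, and $h\ge\zeta$. This justifies the uses of It\^o's formula. Write $h_1=\zeta+\norm{\nabla f(Z_1)}_1$ and $h_0=\E h_1$.

The Jacobian $H=(\partial_lv_i)_{i,l}$ equals $\E[\nabla^2f(Z_1)\mid Z_t]$. It is therefore symmetric, and
\begin{equation}\label{eq:average}
\E\iprod{\Delta,\nabla^2f(g)}=\int_0^1\E\iprod{\Delta,H}\,dt,\qquad H_i=b_i\nabla h+h\nabla b_i .
\end{equation}

\emph{Step 1: splitting $\Delta$.}
Let $J=\lceil\log_2n\rceil$. Put $S_j=\{i:|b_i|>2^{-j}\}$ for $0\le j<J$ and $S_J=[n]$, so that $S_0=\emptyset$. The coordinates in $E_j=S_j\setminus S_{j-1}$ are said to have level $j$. Since $\norm b_1\le1$,
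\begin{equation}\label{eq:levels}
|S_j|\le2^j,\qquad|b_i|\le2^{1-j}\ \text{ for }i\in E_j,\qquad\sum_{j=1}^J2^{-j}|S_j|\le2\norm b_1+1\le3 .
\end{equation}
Let $M_{il}$ equal $2\Delta_{il}$, $\Delta_{il}$ or $0$ according as the level of $i$ is greater than, equal to or less than the level of $l$. Then $M+M^\top=2\Delta$. By the symmetry of $H$,
\begin{equation}\label{eq:split}
\iprod{\Delta,H}=\iprod{M,H}=\iprod{M^\top b,\nabla h}+h\sum_i\iprod{M_i,\nabla b_i}.
\end{equation}
This identity holds pointwise, so we never differentiate $M$. Apart from zero columns, $M_{E_j}$ is $\Delta_{E_jS_j}$ with some columns doubled. Hence $\norm{M_{E_j}}\le2\norm{\Delta_{S_jS_j}}$ and $\norm{M_{E_j}}_F\le2\norm{\Delta_{S_jS_j}}_F$.

\emph{Step 2: the operator norm term.}
By \eqref{eq:levels},
\[
\norm{M^\top b}_2\le\sum_j\norm{M_{E_j}}\,\norm{b_{E_j}}_2\le\sum_j2\beta\sqrt{|S_j|}\cdot2^{1-j}\sqrt{|S_j|}\le12\beta .
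\]
Let $u=\norm{h_1}_{L^{p'}}/h_0$. It\^o's formula for $h\log h$, followed by Jensen's inequality under the density $h_1/h_0$, gives
\[
\int_0^1\E\frac{\norm{\nabla h}_2^2}{h}\,dt=2\,\E\Big[h_1\log\frac{h_1}{h_0}\Big]\le\frac{2h_0}{p'-1}\log\E\Big(\frac{h_1}{h_0}\Big)^{p'}=2ph_0\log u\le ph_0u^2 .
\]
By Cauchy--Schwarz, $\int_0^1\E\norm{\nabla h}_2\,dt\le\sqrt p\,h_0u$. So the first term of \eqref{eq:split} contributes at most $12\sqrt p\,\beta\norm{h_1}_{L^{p'}}$ to \eqref{eq:average} in absolute value.

\emph{Step 3: the Frobenius term.}
This term will not depend on $p$, because $b$ is confined to the $\ell_1$ ball and so cannot fluctuate much at any one level. Let $\varphi_j(x)=\sqrt{x^2+4^{-j}}-2^{-j}$. This function is convex, and
\[
0\le\varphi_j(x)\le|x|,\qquad\varphi_j''(x)=\frac{4^{-j}}{(x^2+4^{-j})^{3/2}}\ge\frac{2^j}{12}\quad\text{for }|x|\le2^{1-j}.
\]
The second differential of $(v_i,h)\mapsto h\varphi_j(v_i/h)$ is $h^{-1}\varphi_j''(b_i)(dv_i-b_i\,dh)^2$. So the process $h\varphi_j(b_i)$ has drift $\frac12h\varphi_j''(b_i)\norm{\nabla b_i}_2^2\ge0$. At all times $0\le h\sum_i\varphi_j(b_i)\le h$, so the expected total drift, summed over $i$, is at most $h_0$. With $D_j=\sum_{i\in E_j}\norm{\nabla b_i}_2^2$ we obtain
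\begin{equation}\label{eq:budget}
\int_0^1\E[h\,2^jD_j]\,dt\le24h_0\qquad\text{for each }j .
\end{equation}
Let $\alpha_j^2$ be the $j$th summand in the definition of $\alpha^2$. By Cauchy--Schwarz and \eqref{eq:levels},
\[
\Big|\sum_i\iprod{M_i,\nabla b_i}\Big|\le\sum_j2\alpha_j\sqrt{|S_j|D_j}\le2\sqrt3\Big(\sum_j\alpha_j^2\,2^jD_j\Big)^{1/2}.
\]
Multiply by $h$, integrate, and apply Cauchy--Schwarz and \eqref{eq:budget}. The second term of \eqref{eq:split} contributes at most $2\sqrt{72}\,\alpha h_0\le17\alpha\norm{h_1}_{L^{p'}}$. Letting $\zeta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
A sample from $\mu_s$ can be written as $Y+\sqrt{\lambda_-}\,g$ with $Y$ independent of $g$. Apply Lemma~\ref{lem:key} to $z\mapsto f(Y+\sqrt{\lambda_-}\,z)$, and average over $Y$ using Jensen's inequality. This gives
\[
\Big|\frac d{ds}\int f\,d\mu_s\Big|=\frac12\Big|\int\iprod{\Delta,\nabla^2f}\,d\mu_s\Big|\le\frac{9\alpha+6\sqrt p\,\beta}{\sqrt{\lambda_-}}\Big(\int\norm{\nabla f}_1^{p'}d\mu_s\Big)^{1/p'} .
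\]
The upper bound now follows from Lemma~\ref{lem:hopf}.

For the lower bounds, take a coupling of cost $W$. By \eqref{eq:rows}, $\alpha_*\le2\sqrt{\lambda_+}\,\sigma$. We always have $\sigma\le W$, and for a jointly Gaussian coupling we have $c\sqrt p\,\sigma\le W$. Finally, for a unit vector $w$ supported on $S$, the triangle inequality in $L^p$ gives
\[
\sqrt{|S|}\,W\ge\norm{\iprod{w,X'-X}}_{L^p}\ge\norm g_{L^p}\big|\sqrt{w^\top\Sigma'w}-\sqrt{w^\top\Sigma w}\big|\ge c\sqrt{p/\lambda_+}\;|w^\top\Delta w| .\qedhere
\]
\end{proof}

\section{Statistical Lower Bound and Instance-Optimality}\label{sec:lower}

By Markov's inequality,
\begin{equation}\label{eq:markov}
W_p(\Sigma,\Sigma')\le\delta/3\ \text{ for }p=2\log m\quad\Longrightarrow\quad\Sigma,\Sigma'\text{ are }(\delta,m^{-2})\text{-close}.
\end{equation}
We fix this value of $p$ throughout the section. It remains to move the principal subspace by a matrix $\Delta$ for which $\alpha(\Delta)$ and $\beta(\Delta)$ are small.

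\paragraph{Construction.}
Let $\Sigma$ have $\lambda_r>\lambda_{r+1}$. Write $\Pi=VV^\top$, where $V^\top V=I$, $\Sigma V=V\Lambda$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Fix $t\in(0,\frac12]$ and an integer $K$ with $3r\le K\le n$. Call $U\in\R^{n\times r}$ \emph{admissible} if $U^\top U=I$, $V^\top U=0$, and $U$ vanishes outside its first $K$ rows. For admissible $U$, set
\[
N=\Lambda-U^\top\Sigma U,\qquad G=t(U\Lambda-\Sigma U)+\frac{t^3}{1-t^2}UN,\qquad\Delta=GV^\top+VG^\top,\qquad\Sigma'=\Sigma+\Delta .
\]
Also let $\omega=\lambda_1-\lambda_n$ and $a=t\omega/\sqrt K$. The matrix $G$ is chosen so that the range of $V+tU$ is exactly the new principal subspace, whatever the spectrum of $\Sigma$.

\begin{lemma}\label{lem:tilt}
For every admissible $U$ we have $\norm\Delta\le3t\omega$, $\lambda_r(\Sigma')\ge\lambda_r$ and $\lambda_{r+1}(\Sigma')\le\lambda_{r+1}$. The projector $\Pi'$ has the same range as $V+tU$, and
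\[
\norm{\Pi'}_{\infty\to2}\le\norm\Pi_{\infty\to2}+t\sqrt K,\qquad\norm{\Pi-\Pi'}_F^2\ge rt^2 .
\]
\end{lemma}

\citet{ACV} give the columns of $U$ disjoint supports. To make $\beta(\Delta)$ much smaller than $\alpha(\Delta)$, we instead spread all the columns randomly over the same $K$ coordinates.

\begin{lemma}\label{lem:random}
There is an admissible $U$ such that every $S\subseteq[n]$ of size $s\ge1$ satisfies
\begin{align}
\norm{\Delta_{SS}}^2/s&\le Ca^2\,\norm{V_S}^2\log(en/s),\label{eq:op}\\
\norm{\Delta_{SS}}_F^2/s&\le Ca^2\,(r+\log(en/s)).\label{eq:frob}
\end{align}
Moreover, for each $k>r$ there is $V\in\R^{k\times r}$ with $V^\top V=I$ such that every $S\subseteq[k]$ of size $s\ge1$ satisfies
\begin{equation}\label{eq:spread}
\norm{V_S}^2\le C\,(r+s\log(ek/s))/k .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:aux}. We now deduce the two lower bounds. In each proof, $c_0\le1/144$ is a sufficiently small universal constant, and the constants in the estimates on $W_p$ do not depend on it.

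\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Take $t^2=c_0\phi$ and $K=\lfloor\gamma^2\kappa^2/t^2\rfloor$. The hypotheses give $3r\le K\le n$ and $3t\omega\le\lambda_n/2$. Choose $U$ by Lemma~\ref{lem:random}. Lemma~\ref{lem:tilt} then gives every claim except closeness.

By \eqref{eq:op} and \eqref{eq:frob}, $\beta^2\le Ca^2\log n$ and $\alpha^2\le Ca^2(r+\log n)\log n$. We also have $a\le Ct^2\omega/(\gamma\kappa)$, $m\ge n$ and $\Sigma,\Sigma'\succeq\frac12\lambda_nI$. Theorem~\ref{thm:coupling} yields
\[
W_p(\Sigma,\Sigma')\le C\,\frac{t^2\omega}{\gamma\kappa}\sqrt{\frac{(r+\log m)\log n}{\lambda_n}}=Cc_0\delta\le\delta/3,
\]
and \eqref{eq:markov} applies.
\end{proof}

For the exact rate we must reduce this $\log n$ to $\log(e+1/\rho)$. We choose $V$ so that only the scales between $\kappa^2$ and $K$ contribute.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\lambda=1$. Put
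\[
k=\lfloor\kappa^2/4\rfloor,\qquad t^2=c_0\psi(\rho),\qquad K=\lfloor k/t^2\rfloor,\qquad L=\log(eK/k)\le\log(e/t^2).
\]
The hypotheses give $3r\le k\le K\le n\le m$ and $r\log(ek)\le Ck$. We carry out the construction in $\R^K$, starting from $\Sigma=\frac14I+\theta VV^\top$ with $V$ supported on the first $k$ rows. The other $n-K$ coordinates are independent $\calN(0,\frac14)$ variables, equal in the two samples.

Here $\omega=\theta\le\frac12$ and $t\le\frac1{12}$, so Lemma~\ref{lem:tilt} gives $\frac18I\preceq\Sigma,\Sigma'\preceq I$. Both eigengaps are at least $\theta$. Both projectors have $\infty\to2$ norm at most $\sqrt k+t\sqrt K\le\kappa$. Hence $\Sigma,\Sigma'\in\calC$, and $\norm{\Pi-\Pi'}_F^2\ge c_0r\psi(\rho)$. Since $a\le Ct^2\theta/\kappa$,
\begin{equation}\label{eq:amp}
a\sqrt{r+p}\le Ct^2\delta/\rho .
\end{equation}
We now choose $V$ and $U$ so that $W_p\le\delta/3$.

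\emph{Case 1: $r\ge\log(e+1/\rho)$.}
Choose $V$ satisfying \eqref{eq:spread}, and then choose $U$ by Lemma~\ref{lem:random} in dimension $K$. Let $|S|=s\le k$ and $\ell_s=\log(ek/s)$. Since $s\ell_s$ is increasing on $[1,k]$, the bound \eqref{eq:spread} holds for $S$ even if $S\not\subseteq[k]$. Also $\log(eK/s)=L+\ell_s-1\le L\ell_s$. Using $\norm{V_S}\le1$ as well,
\[
\norm{V_S}^2\log(eK/s)\le L+C\,\frac{r\ell_s+s\ell_s^2}{k}\le CL .
\]
For $s>k$ the left side is at most $L$. So \eqref{eq:op} gives $\beta^2\le Ca^2L$.

The rank of $\Delta_{SS}$ is at most $\min\{s,2r\}$. For $s\le k$, the bounds \eqref{eq:op} and \eqref{eq:spread} therefore give
\[
\frac{\norm{\Delta_{SS}}_F^2}{s}\le Ca^2\min\{s,2r\}\,\frac{r+s\ell_s}{k}\,L\ell_s\le Ca^2rL\,\frac sk\,\ell_s^2\le Ca^2rL\sqrt{s/k}.
\]
So the summands of $\alpha^2$ with $2^j\le k$ total at most $Ca^2rL$. There are at most $CL$ other summands. By \eqref{eq:frob} and $K\le m$, each is at most $Ca^2(r+p)$. Theorem~\ref{thm:coupling} and \eqref{eq:amp} now give
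\[
W_p\le Ca\sqrt{L(r+p)}\le C\,\frac\delta\rho\,t^2\sqrt{\log(e/t^2)}\le Cc_0\sqrt{\log(e/c_0)}\;\delta\le\delta/3 ,
\]
where we used $t^2=c_0\rho/\sqrt{\log(e+1/\rho)}$.

\emph{Case 2: $r<\log(e+1/\rho)$.}
Here disjoint supports suffice. Let $V$ consist of the first $r$ coordinate vectors. Let the columns of $U$ be the normalized indicators of $r$ disjoint subsets of $\{r+1,\dots,K\}$, each of size at least $K/(3r)$. The rows of $G=\frac{t\theta}{1-t^2}U$ have norm at most $Ca\sqrt r$. Hence $\beta\le\alpha_*\le Ca\sqrt r$ and $\alpha\le Ca\sqrt{r\log K}$. By Theorem~\ref{thm:coupling}, \eqref{eq:amp} and $t^2=c_0\rho/\sqrt r$, we get $W_p\le Ca\sqrt{rp}\le Cc_0\delta\le\delta/3$.

In both cases $\Sigma$ and $\Sigma'$ are $(\delta,m^{-2})$-close by \eqref{eq:markov}. When the truth is $\Sigma'$, let the adversary do nothing. When it is $\Sigma$, let the adversary draw a partner $A_j'$ for each $A_j$ from the coupling, and substitute it if $\norm{A_j'-A_j}_\infty\le\delta$. The two laws of the observed data are within $1/m$ in total variation. Every $\wh\Pi$ satisfies $\norm{\wh\Pi-\Pi}_F^2+\norm{\wh\Pi-\Pi'}_F^2\ge\frac12\norm{\Pi-\Pi'}_F^2$. Therefore $\risk_m\ge\frac14(1-\frac1m)\norm{\Pi-\Pi'}_F^2$.
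\end{proof}

\begin{remark}[General $\ell_q$ norms]
The barrier persists for $\ell_q$ perturbations with $2<q<\infty$, when $\calC$ is defined by $\norm\Pi_{q\to2}\le\kappa$. Let $\nu=2q/(q-2)$, and run Case 1 with $k=\lfloor(\kappa/2)^\nu\rfloor$ and $K=\lfloor kt^{-\nu}\rfloor$, assuming $m\ge n\ge K$. Both projectors have $q\to2$ norm at most $k^{1/\nu}+tK^{1/\nu}\le\kappa$. Only $K$ coordinates move, so the $\ell_q$ cost is at most $K^{1/q}W_p$. Since $K^{1/q}a\le Ct^2\theta/\kappa$ and $L\le\nu\log(e/t^2)$, the same calculation gives the lower bound $c_q\,r\rho/\sqrt{\log(e+1/\rho)}$. We do not claim that this logarithm is exact for finite $q$.
\end{remark}

\section{Statistical Upper Bound}\label{sec:upper}

We show that close covariance matrices in $\calC$ have close projectors, and then turn this into an estimator. Rescale so that $\lambda=1$.

\begin{proposition}\label{prop:modulus}
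Let $\Sigma,\Sigma'\in\calC$ be $(\delta,\eta)$-close, where $0<\eta\le(n+1/\delta)^{-8}$. Put $p=\log(1/\eta)$ and $\bar\rho=\kappa\delta/(\theta\sqrt{r+p})$. Then $\norm{\Pi-\Pi'}_F^2\le Cr\psi(\bar\rho)$.
\end{proposition}

Adding the same independent standard Gaussian to $X$ and $X'$ preserves closeness, the projectors, and $\Delta=\Sigma'-\Sigma$. So when bounding $\Delta$ we may assume $I\preceq\Sigma,\Sigma'\preceq2I$. The next lemma is proved in Appendix~\ref{app:upper}. Its second part gains a logarithm on long rectangular blocks, and this is the source of the logarithm in \eqref{eq:rate}.

\begin{lemma}\label{lem:blocks}
In the setting of Proposition~\ref{prop:modulus}, let $\delta_*=\delta\sqrt{r/(r+p)}$.
\begin{enumerate}
\item[(i)] For all $S,T\subseteq[n]$, we have $\norm{\Delta_{ST}}_F\le C\delta\sqrt{|S|+|T|}$ and $\norm{\Delta_{SS}}\le C\delta\sqrt{|S|/p}$.
\item[(ii)] Let $1\le s\le K$ be integers, and let $|S|\le K$ and $|T|\le s$. Suppose that $S\cap T=\emptyset$ or $s=K$. Then every $Q\in\R^{T\times r}$ satisfies
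\[
\norm{\Delta_{ST}Q}_F\le C\delta_*\norm Q\sqrt{\frac{K}{\min\{r,\log(eK/s)\}}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Let $\Gamma=\Pi'-\Pi$. Since $\norm\Gamma_F^2\le2r$, we may assume $\bar\rho\le1$. Let $k=\lceil4\kappa^2\rceil$. By Fact~\ref{fact:groth} there is a positive definite diagonal matrix $D\succeq\Pi+\Pi'$ with $\tr D\le k$. Order the coordinates so that its diagonal is nonincreasing. Partition $[n]$ into $E_0=\{i\le k\}$ and $E_j=\{2^{j-1}k<i\le2^jk\}$ for $j\ge1$.

For each nonempty $E_j$ with $j\ge1$, let $d_j$ be the largest entry of $D$ on $E_j$. It is at most the average entry on $E_{j-1}$, a set of size at least $2^{j-2}k$. So $\sum_{j\ge1}2^jd_j\le4$. Write $\Pi=VV^\top$ with $V\in\R^{n\times r}$. Then $V=D^{1/2}R$ with $\norm R\le1$ and $\norm R_F^2\le r$. It follows that
\begin{equation}\label{eq:decay}
\norm{V_{E_j}}\le2\cdot2^{-j/2},\qquad\sum_{j\ge0}2^{j/2}\norm{V_{E_j}}_F\le\sqrt r+\sum_{j\ge1}\sqrt{2^jd_j}\,\norm{R_{E_j}}_F\le3\sqrt r .
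\end{equation}
The same bounds hold for an orthonormal basis of $\Pi'$.

Let $j_0=\lfloor\frac12\log_2(1/\bar\rho)\rfloor$ and $P=E_0\cup\dots\cup E_{j_0}$. Since $\Gamma$ has rank at most $2r$, Lemma~\ref{lem:blocks}(i) gives
\[
|\iprod{\Delta_{PP},\Gamma_{PP}}|\le\min\{\norm{\Delta_{PP}}_F,\sqrt{2r}\,\norm{\Delta_{PP}}\}\,\norm\Gamma_F\le C\delta_*\sqrt{2^{j_0}k}\,\norm\Gamma_F .
\]
By symmetry, it remains to treat the blocks $E_j\times E_l$ with $j>j_0$ and $l\le j$. Lemma~\ref{lem:blocks}(ii) and \eqref{eq:decay} give
\[
|\iprod{\Delta_{E_jE_l},\Pi_{E_jE_l}}|\le\norm{\Delta_{E_jE_l}V_{E_l}}_F\norm{V_{E_j}}_F\le\frac{C\delta_*\,2^{-l/2}\sqrt{2^jk}}{\sqrt{\min\{r,1+j-l\}}}\,\norm{V_{E_j}}_F .
\]
We have $\min\{r,1+j_0\}\le(1+l)\min\{r,1+j-l\}$. Summing over $l$, and then over $j$ using \eqref{eq:decay}, gives at most $C\delta_*\sqrt{kr/\min\{r,1+j_0\}}$. The same holds for $\Pi'$.

Now $\delta_*\sqrt k/\theta\le C\sqrt r\,\bar\rho$ and $1+j_0\ge c\log(e+1/\bar\rho)$. So Fact~\ref{fact:curv} yields
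\[
\norm\Gamma_F^2\le C\sqrt r\,\bar\rho^{\,3/4}\norm\Gamma_F+Cr\psi(\bar\rho).
\]
Hence $\norm\Gamma_F^2\le Cr\bar\rho^{\,3/2}+Cr\psi(\bar\rho)\le Cr\psi(\bar\rho)$.
\end{proof}

The estimator is a tournament of pairwise tests over a net, following \citet{Birge}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=m^{-1/4}$. Choose $\calC_0\subseteq\calC$ whose square roots form an $m^{-2}$-net, in Frobenius norm, of the square roots of $\calC$. A volume bound allows $\log|\calC_0|\le Cn^2\log m$.

For each pair in $\calC_0$ that is not $(4\delta,\eta)$-close, fix an order $(\Sigma_1,\Sigma_2)$ and write $\mu_i=\calN(0,\Sigma_i)$. Fact~\ref{fact:strassen} gives a closed set $F$ with $\mu_1(F)>\mu_2(F^{4\delta})+\eta$. Declare $\Sigma_1$ the winner if at least a fraction $\mu_1(F)-\eta/2$ of the observed points lie in $F^{2\delta}$, and declare $\Sigma_2$ the winner otherwise. Output the projector of any $\wh\Sigma\in\calC_0$ that loses no test. If there is none, output an arbitrary projector of rank $r$.

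Let $\Sigma$ be the truth and $\Sigma_0$ its net point. Write $A_j=\Sigma^{1/2}g_j$ and $A_j^0=\Sigma_0^{1/2}g_j$. Then $\Pr[\norm{A_j-A_j^0}_\infty>\delta]\le m^{-4}/\delta^2\le m^{-2}$. Thus $\Sigma$ and $\Sigma_0$ are $(4\delta,\eta)$-close. Also, with probability at least $1-1/m$, we have $\norm{\wt A_j-A_j^0}_\infty\le2\delta$ for all $j$.

On this event, $A_j^0\in F$ implies $\wt A_j\in F^{2\delta}$, which in turn implies $A_j^0\in F^{4\delta}$. So $\Sigma_0$ loses a test only if the frequency of $F$ or of $F^{4\delta}$ among the $A_j^0$ differs from its mean by at least $\eta/2$. By Hoeffding's inequality, the probability that this happens for some test is at most $4|\calC_0|e^{-\sqrt m/2}\le1/m$.

If $\Sigma_0$ loses no test, then $\wh\Sigma$ exists and is $(4\delta,\eta)$-close to $\Sigma_0$. Apply Proposition~\ref{prop:modulus} twice, with $4\delta$ in place of $\delta$, so that $\bar\rho\le8\rho$. This gives $\norm{\wh\Pi-\Pi}_F^2\le Cr\psi(\rho)$. The failure events add at most $4r/m$ to the expected error, and $\psi(\rho)\ge\delta/\sqrt{n(n+\log m)}\ge1/m$.
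\end{proof}

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Wasserstein Contamination.}
\citet{Zhu}, \citet{LiuLoh}, \citet{Chao} and \citet{Pittas} study adversaries whose perturbations are small on average. Such an adversary may move rare points far, so it does not face the tail constraint that drives our problem. \citet{Chao} also use the dynamic form of optimal transport in their minimax analysis. Reducing robust estimation to a modulus of continuity, as we do in Section~\ref{sec:upper}, goes back to \citet{DonohoLiu}.

\paragraph{Distances between Gaussians.}
The quadratic Euclidean transportation cost has a closed form \citep[see][]{Gelbrich}, and the total variation distance is known up to constants \citep{DMR}. \citet{CCK} compare the laws of the largest coordinates of two Gaussian vectors. \citet{Pydi} connect adversarial classification to the couplings in our definition of closeness, and find optimal ones for univariate Gaussians with different variances. We know of no earlier estimate of the form of Theorem~\ref{thm:coupling}.

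\paragraph{Stochastic Proofs of Gaussian Inequalities.}
The entropy identity in Step 2 of Lemma~\ref{lem:key} is classical; see \citet{Lehec} for its use in functional inequalities. Bounds on an averaged Hessian in terms of first derivatives are related in spirit to a lemma of \citet{Talagrand} on the second Fourier level, and to the stochastic treatment of \citet{Eldan}. What is particular to our argument is the path-dependent splitting \eqref{eq:split}, together with the separate bound \eqref{eq:budget} for each level.

\section{Auxiliary Claims and Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:hopf}]
The derivative in $s$ falls on the Gaussian density. So by mollification and dominated convergence, the hypothesis extends to all bounded Lipschitz $f$. Given a bounded Lipschitz function $u_0$, define
\[
u_s(x)=\inf_y\Big\{u_0(y)+\frac{\norm{x-y}_\infty^p}{p\,s^{p-1}}\Big\}.
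\]
This Hopf--Lax function is bounded and Lipschitz on $[0,1]\times\R^n$. It satisfies $u_{s+\tau}(x+\tau w)\le u_s(x)+\tau\norm w_\infty^p/p$ for all $w$ and $\tau>0$. Letting $\tau\to0$ and optimizing over $w$ gives $\partial_su_s\le-\norm{\nabla u_s}_1^{p'}/p'$ almost everywhere.

Let $y_s=(\int\norm{\nabla u_s}_1^{p'}d\mu_s)^{1/p'}$. The map $s\mapsto\int u_s\,d\mu_s$ is Lipschitz. At almost every $s$ its derivative is at most $-y_s^{p'}/p'+Ry_s\le R^p/p$, by Young's inequality. Hence $\int u_1\,d\mu_1-\int u_0\,d\mu_0\le R^p/p$. By Kantorovich duality \citep[Chapter 5]{Villani}, the supremum of the left side over $u_0$ is $W_p^p/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The matrices $N$ and $G$ do not change if we subtract $\lambda_nI$ from both $\Sigma$ and $\Lambda$. After this shift, both lie between $0$ and $\omega I$. So $\norm N\le\omega$ and $\norm G\le2t\omega+t\omega/3\le3t\omega$. Since $V^\top U=0$ and $V^\top\Sigma U=\Lambda V^\top U=0$, we have $V^\top G=0$, and therefore $\norm\Delta=\norm G$.

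Next, $G^\top U=\frac t{1-t^2}N$. Thus
\[
\Sigma'(V+tU)=V\Lambda+t\Sigma U+G+tVG^\top U=(V+tU)\Big(\Lambda+\frac{t^2}{1-t^2}N\Big).
\]
The columns of $U$ are orthogonal to $V$, so $N\succeq(\lambda_r-\lambda_{r+1})I$. Hence the range of $V+tU$ is an invariant subspace of $\Sigma'$ of dimension $r$, and its eigenvalues are at least $\lambda_r$. The quadratic forms of $\Sigma'$ and $\Sigma$ agree on the orthogonal complement of $V$, so $\lambda_{r+1}(\Sigma')\le\lambda_{r+1}$ by the Courant--Fischer theorem.

It follows that $(V+tU)/\sqrt{1+t^2}$ is an orthonormal basis for $\Pi'$. For a unit vector $y$ we have $\norm{(V+tU)y}_1\le\norm\Pi_{\infty\to2}+t\sqrt K$. Finally, $\norm{\Pi-\Pi'}_F^2=2r-2r/(1+t^2)\ge rt^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Take $U$ uniformly among admissible matrices. It is a uniform $r$-frame in a space of dimension $d\ge K-r\ge2K/3>r$. Shift $\Sigma$ and $\Lambda$ as in the previous proof. On frames, the map $U\mapsto UN=U\Lambda-UU^\top\Sigma U$ is $4\omega$-Lipschitz in the Frobenius norm. So $U\mapsto G$ is $4t\omega$-Lipschitz. It is also odd, so $\E G=0$. For fixed $x$ and $y$, Fact~\ref{fact:haar} gives
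\begin{equation}\label{eq:subg}
\Pr\big[|x^\top Gy|>ua\norm x_2\norm y_2\big]\le2e^{-cu^2}.
\end{equation}

Fix $S$ of size $s$, and a $\frac14$-net of the unit sphere of $\R^S$ with at most $9^s$ points. The norm $\norm{G_SV_S^\top}$ is at most twice the maximum of $|x^\top G_SV_S^\top x'|$ over pairs $x,x'$ in the net. There are at most $(en/s)^s$ sets of size $s$. Apply \eqref{eq:subg} with $y=V_S^\top x'$ and $u=C\sqrt{s\log(en/s)}$, and take a union bound over pairs, sets and sizes. Since $\norm{\Delta_{SS}}\le2\norm{G_SV_S^\top}$, this proves \eqref{eq:op} with probability at least $0.9$.

By \eqref{eq:subg}, each entry of $G$ has second moment at most $Ca^2$. So $\E\norm{G_S}_F\le Ca\sqrt{sr}$. Fact~\ref{fact:haar} and a union bound over $S$ show that, with probability at least $0.9$, every $S$ has $\norm{G_S}_F\le Ca\sqrt{sr}+Ca\sqrt{s\log(en/s)}$. Since $\norm{\Delta_{SS}}_F\le2\norm{G_S}_F$, this proves \eqref{eq:frob}.

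For \eqref{eq:spread}, take $V$ to be a uniform $r$-frame in $\R^k$. For unit vectors $x$ and $y$, Fact~\ref{fact:haar} gives $\Pr[|x^\top Vy|>u/\sqrt k]\le2e^{-cu^2}$. Take $u^2=C(r+s\log(ek/s))$, and apply a union bound over all $S$ and over $\frac14$-nets of the unit spheres of $\R^S$ and $\R^r$.
\end{proof}

\section{Additional Proofs from Section~\ref{sec:upper}}\label{app:upper}

Recall that we may assume $I\preceq\Sigma,\Sigma'\preceq2I$. Fix a coupling that witnesses closeness, and let $B=X'-X$. Call $\{\norm B_\infty\le\delta\}$ the good event. The bound on $\eta$ gives $\eta\le2^{-8}$, $\eta^{1/4}\le\delta$ and $n\sqrt\eta\le\min\{\delta,\delta^2\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bad}
\E\big[(\norm X_2^2+\norm{X'}_2^2)\,\mathbf 1\{\norm B_\infty>\delta\}\big]\le Cn\sqrt\eta\le C\min\{\delta,\delta^2\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}(i)]
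By \eqref{eq:bad}, $\E B_i^2\le C\delta^2$ for all $i$. The Frobenius bound follows from \eqref{eq:rows}.

For the operator bound, let $w$ be a unit vector supported on $S$. Let $\sigma,\sigma'\in[1,\sqrt2]$ be the standard deviations of $\iprod{w,X}$ and $\iprod{w,X'}$. By symmetry assume $\sigma\ge\sigma'$. With $u=\sqrt p/2\ge1$, closeness gives
\[
\tail(u)\le\tail\big((\sigma u-\delta\sqrt{|S|})/\sigma'\big)+\eta .
\]
On the other hand,
\[
\tail(u)-\tail(u+\eta^{1/4})\ge\frac{\eta^{1/4}e^{-(u+1)^2/2}}{\sqrt{2\pi}}\ge\frac{\eta^{3/4}}{\sqrt{2\pi}}>\eta .
\]
Hence $\sigma u-\delta\sqrt{|S|}\le\sigma'(u+\eta^{1/4})$. This gives $\sigma-\sigma'\le C\delta\sqrt{|S|/p}$, and $|w^\top\Delta w|\le2\sqrt2(\sigma-\sigma')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}(ii)]
We may assume $\norm Q=1$.

\emph{Case 1: $p\ge r$.}
Let $Z=\Delta_{ST}Q$ and $\ell=\min\{r,\log(eK/s)\}$. By part (i) there is $b=C\delta/\sqrt p$ such that $\norm{(Zy)_{S'}}_2^2\le b^2s$ for all unit vectors $y\in\R^r$ and all $S'\subseteq S$ with $|S'|\le s$. Thus fewer than $s$ entries of $Zy$ exceed $b$ in absolute value, and
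\[
\sum_{i\in S}\big(\iprod{Z_i,y}^2-b^2\big)_+\le b^2s .
\]
Take $y=g/\norm g_2$. With probability at least $\frac12\Pr[g_1^2\ge\ell]\ge ce^{-\ell}\ge cs/K$, we have both $g_1^2\ge\ell$ and $\sum_{l>1}g_l^2\le2r$. In that case $y_1^2\ge\ell/(3r)$. Taking expectations and using rotation invariance,
\[
\frac{cs}K\sum_{i\in S}\Big(\frac{\ell}{3r}\norm{Z_i}_2^2-b^2\Big)_+\le b^2s .
\]
So $\norm Z_F^2\le Cb^2Kr/\ell\le C\delta_*^2K/\ell$.

\emph{Case 2: $p<r$.}
Now $\delta\le\sqrt2\,\delta_*$, so it suffices to prove $\norm{\Delta_{ST}}_F\le C\delta\sqrt{K/\log(eK/s)}$. For $s=K$ this is part (i), so let $S$ and $T$ be disjoint. Put $A=\Sigma_{ST}\Sigma_{TT}^{-1}$, so that $\norm A\le2$. The residual $Y=X_S-AX_T$ is independent of $X_T$ and has covariance at most $2I$. The corresponding residual of $X'$ is $Y'=X'_S-AX'_T=Y+B_S-AB_T$. Its covariance with $X_T'$ is
\[
Z:=\E[Y'X_T'^\top]=\Delta_{ST}-A\Delta_{TT}.
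\]
Let $\tau=\frac12\sqrt{\log(eK/s)}$, and let $\sigma_i\le\sqrt2\norm{Z_i}_2$ be the standard deviation of $\iprod{Z_i,X_T'}$. Define $F:\R^T\to\R^S$ by $F_i(x)=(\iprod{Z_i,x}-\tau\sigma_i)_+$. Gaussian integration by parts gives $\E\iprod{Y',F(X_T')}=\tail(\tau)\norm Z_F^2$. Independence gives $\E\iprod{Y,F(X_T)}=0$. Subtracting,
\[
\tail(\tau)\norm Z_F^2=\E\Big[\iprod{Y,F(X_T')-F(X_T)}+\iprod{B_S,F(X_T')}-\iprod{AB_T,F(X_T')}\Big].
\]
Since $\norm{F(x)}_2\le\norm Z_F\norm x_2$, the complement of the good event contributes at most $C\delta\norm Z_F$ by \eqref{eq:bad}. We bound the three terms on the good event.

The first term is at most the nonnegative quantity $\sup_{\norm w_2\le\delta\sqrt s}\iprod{Y,F(X_T+w)-F(X_T)}$. Given $X_T$, this is the supremum of a centered Gaussian process whose increments have variance at most $2\norm{Z(w-w')}_2^2$. By the Sudakov--Fernique inequality, its expectation is at most $\sqrt{2s}\,\delta\,\E\norm{Z^\top g}_2\le\sqrt{2s}\,\delta\norm Z_F$.

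Since $\E(g-\tau)_+\le\tail(\tau)/\tau$, the second term contributes at most
\[
\delta\,\E\norm{F(X_T')}_1=\delta\sum_i\sigma_i\,\E(g-\tau)_+\le\delta\sqrt{2K}\,\norm Z_F\,\tail(\tau)/\tau .
\]
The third term contributes at most $2\delta\sqrt s\,\E\norm{ZX_T'}_2\le2\sqrt{2s}\,\delta\norm Z_F$.

We have $\tail(\tau)\ge ce^{-\tau^2}\ge c(s/K)^{1/4}$. Combining the bounds,
\[
\norm Z_F\le C\delta\Big(\frac{\sqrt K}{\tau}+\frac{\sqrt s}{\tail(\tau)}\Big)\le C\delta\sqrt K\Big(\frac1\tau+\Big(\frac sK\Big)^{1/4}\Big)\le\frac{C\delta\sqrt K}{\tau}.
\]
Finally, part (i) gives $\norm{A\Delta_{TT}}_F\le C\delta\sqrt s\le C\delta\sqrt K/\tau$. Since $\Delta_{ST}=Z+A\Delta_{TT}$, the claim follows.
\end{proof}

\end{document}
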